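\documentclass[11pt]{amsart}
\usepackage[margin=1.5in]{geometry}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\ints}{\mathbb{Z}}
\newcommand{\complex}{\mathbb{C}}
\newcommand{\xp}{\mathbb{E}}
\newcommand{\el}{\mathcal{L}}
\newcommand{\poly}{\mathcal{P}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title[A Short Proof of the Abstract Random Tensor Estimate]
{A Short Proof of the Abstract Random Tensor Estimate by Integration by Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60B20, 15B52, 33C45}

\begin{abstract}
We give a short, self-contained proof of the abstract random tensor estimate of Deng, Nahmod, and Yue in the form due to Kaneshiro. This form concerns a finitely supported deterministic tensor and renormalized products of $k$ independent standard Gaussians, with pairings allowed. Integration by parts turns the renormalized product into $k$ derivatives, and the product rule distributes them between two polynomial test vectors. Each of the resulting $2^k$ terms is controlled by one of the $2^k$ tensor norms in the estimate. The argument does not use the non-commutative Khintchine inequality, decoupling, the merging estimate, or a combinatorial expansion of moments.
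\end{abstract}

\maketitle

\section{Introduction}

Let $T_1,\dots,T_s$ be $n\times n$ matrices, where $n\geq 2$, and let $g_1,\dots,g_s$ be independent standard Gaussians. According to the non-commutative Khintchine inequality (see \cite{LPP91} and \cite[Section 3]{vH17}), for all $p\geq 1$,
\begin{equation}\label{eq: NCK}
 \xp\bigg[\Big\|\sum_{i} g_iT_i\Big\|_{\mathrm{op}}^p\bigg]^{\frac1p}
 \lesssim \sqrt{p\log n}\,
 \max\bigg\{\Big\|\sum_i T_iT_i^*\Big\|_{\mathrm{op}}^{\frac12},
 \Big\|\sum_i T_i^*T_i\Big\|_{\mathrm{op}}^{\frac12}\bigg\}.
\end{equation}
The two terms in the maximum are the norms of the block row and the block column with entries $T_i$. In other words, the index $i$ is treated either as an input or as an output. The abstract random tensor estimate of Deng, Nahmod, and Yue \cite[Propositions 2.8 and 4.14]{DNY22} extends this principle to products of $k$ Gaussians, where the same choice is made for each of $k$ indices. We need two definitions to state it.

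\begin{definition}[Tensors]
For a finite set $I$, write $n_I=(n_i)_{i\in I}\in(\ints^d)^I$. A tensor $h=h_{n_I}$ is a complex-valued function of $n_I$. When $I$ is empty, $n_I$ takes exactly one value.
\end{definition}

\begin{definition}[Tensor norm]
The notation $X\sqcup Y=I$ means that $X\subseteq I$ and $Y=I\setminus X$. In this case, $\|h\|_{n_X\to n_Y}$ is the norm of the operator $x\mapsto\sum_{n_X}h_{n_I}x_{n_X}$ from $\ell^2_{n_X}$ to $\ell^2_{n_Y}$.
\end{definition}

Our purpose is to give a simpler proof of the version of the estimate obtained by Kaneshiro \cite[Theorem 1.3]{K25}, which is \eqref{eq: main} below. Throughout, independent means jointly independent (see Remark~\ref{rem: independence}).

\begin{theorem}[Abstract random tensor estimate]\label{thm: main}
Let $k,d\geq1$ and $N\geq2$ be integers, and let $J=\{1,\dots,k\}$, $A$, and $B$ be disjoint finite index sets. Suppose that the deterministic tensor $h=h_{n_Jn_An_B}$ vanishes unless all of its arguments belong to
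\[
 \Lambda:=\{n\in\ints^d: |n|_{\ell^1}\leq N\}.
\]
Let $(g_n)_{n\in\ints^d}$ be independent standard complex Gaussians, write $g_n^{+1}=g_n$ and $g_n^{-1}=\overline{g_n}$, and choose signs $\iota_1,\dots,\iota_k\in\{\pm1\}$. Denote by $\el(g_{n_J}^{\iota_J})$ the renormalization of $\prod_{j\in J}g_{n_j}^{\iota_j}$ (Definition~\ref{def: Laguerre}), and set
\[
 G_{n_An_B}:=\sum_{n_J}h_{n_Jn_An_B}\,\el(g_{n_J}^{\iota_J}),
 \qquad
 M:=\max_{X\sqcup Y=J}\|h\|_{n_An_X\to n_Bn_Y}.
\]
Then, for every $p\geq1$,
\begin{equation}\label{eq: additive}
 \xp\big[\|G\|_{n_A\to n_B}^p\big]^{\frac1p}
 \leq e\,(4k)^{\frac k2}\big(p+|A|\log|\Lambda|\big)^{\frac k2}M.
\end{equation}
In particular, with $C=e\,\big(4k(2+3d|A|)\big)^{k/2}$,
\begin{equation}\label{eq: main}
 \xp\big[\|G\|_{n_A\to n_B}^p\big]^{\frac1p}
 \leq C\,p^{\frac k2}(\log N)^{\frac k2}M.
\end{equation}
\end{theorem}

As in \cite{K25}, the support of $h$ may contain \emph{pairings}, that is, coincidences $n_i=n_j$ with $\iota_i=-\iota_j$. They will need no separate treatment. The following example shows how the renormalization and the partitions of $J$ enter our argument.

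\begin{example}
Take $k=2$ and $(\iota_1,\iota_2)=(+1,-1)$. Let $u$ and $v$ be polynomials in the Gaussians and their conjugates, and put $D_1=\partial/\partial\overline{g_{n_1}}$ and $D_2=\partial/\partial g_{n_2}$. Two integrations by parts give
\begin{align*}
 &\xp\big[(g_{n_1}\overline{g_{n_2}}-\delta_{n_1n_2})\,uv\big]
 =\xp\big[D_1D_2(uv)\big]\\
 &\qquad=\xp\big[(D_1D_2u)\,v+(D_1u)(D_2v)+(D_2u)(D_1v)+u\,(D_1D_2v)\big].
\end{align*}
Now let $u$ depend on $n_A$ and $v$ on $n_B$, and sum against $h$. In the second term, for instance, one factor depends on $(n_A,n_1)$ and the other on $(n_B,n_2)$. This term is therefore controlled by $\|h\|_{n_An_1\to n_Bn_2}$. The other three terms correspond to the other three partitions of $J$.
\end{example}

The estimate was developed for nonlinear Schr\"odinger equations with random data \cite{DNY22}, and it has also been applied to wave equations \cite{B24,OWZ22}. The proof in \cite{DNY22} excludes pairings and analyzes the kernels of high powers of $GG^*$ by means of a merging estimate for tensors. The proof in \cite{K25} is an induction on $k$. Each step decouples one Gaussian, using an interpolation argument and derivative identities for Laguerre polynomials, and then applies \eqref{eq: NCK} and the merging estimate. The inequality \eqref{eq: NCK} itself is quoted there from the literature.

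We treat all $k$ Gaussians at once, and we obtain \eqref{eq: NCK} as the case $k=1$ rather than assuming it. The proof has three steps, each a few lines long:
\begin{enumerate}
 \item[(i)] On polynomials of degree at most $m$, a gradient costs at most $\sqrt m$ in $L^2$ (Lemma~\ref{lem: Bernstein}, in Section~\ref{sec: background}).
 \item[(ii)] Inside an expectation, the renormalized product acts as $k$ derivatives (Lemma~\ref{lem: duality}, in Section~\ref{sec: Laguerre}).
 \item[(iii)] By the product rule, $\xp\langle Gu,v\rangle$ is then a form of norm at most $2^km^{k/2}M$ on polynomial vectors of degree at most $m$ (Lemma~\ref{lem: test}, in Section~\ref{sec: proof}).
\end{enumerate}
Applying (iii) $q$ times bounds $\xp\Tr(G^*G)^q$, and the trace never has to be expanded in the entries of $h$.

\begin{remark}
The closest work in method is that of Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti, and Wang \cite[Section 2]{BKNPW26}. They prove refinements of \eqref{eq: NCK} by letting a Gaussian series (the case $k=1$) act on polynomial vectors of low degree and comparing it with the number operator. We use the same passage from low-degree polynomials to trace moments. Facts (i) and (ii) are classical in Gaussian analysis; see \cite{J97}, and \cite{I52} for the complex polynomials. In the language of Fock spaces, our $2^k$ terms are the normally ordered expansion of a Wick product into creation and annihilation operators. Such expansions were used by Bo\.zejko \cite{Bo99} and, with operator coefficients, by Nou \cite{N04} to bound Wick products of deformed Gaussians, which are bounded operators. Higher-order Khintchine inequalities go back to Haagerup and Pisier \cite{HP93}; recent treatments based on iterating the first-order inequality include \cite{BLNvH25} and, for $k=2$, \cite[Proposition 3.5]{Z26}. The contribution of this note is the observation that, through Lemma~\ref{lem: test}, the full random tensor estimate reduces to the product rule.
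\end{remark}

\section{Background}\label{sec: background}

From now on we are in the setting of Theorem~\ref{thm: main}, and every index $n$ or $n_i$ ranges over $\Lambda$. In particular, all sums are finite.

\subsection{Deterministic background}

Let $X\sqcup Y=J$. By the definition of $M$ and the Cauchy--Schwarz inequality, any tensors $x$ and $y$ satisfy
\begin{equation}\label{eq: bilinear}
 \bigg|\sum_{n_J,n_A,n_B}h_{n_Jn_An_B}\,x_{n_An_X}\,y_{n_Bn_Y}\bigg|
 \leq M\,\|x\|_{\ell^2}\|y\|_{\ell^2}.
\end{equation}

By a \emph{polynomial} we mean a complex polynomial in the variables $g_n$ and $\overline{g_n}$, $n\in\Lambda$. We write $\poly_m$ for the space of polynomials of total degree at most $m$. Treating $g_n$ and $\overline{g_n}$ as separate variables, as usual, we define
\[
 D_n^{\iota}:=\frac{\partial}{\partial g_n^{-\iota}}\quad(\iota=\pm1),
 \qquad
 D_{n_X}:=\prod_{j\in X}D_{n_j}^{\iota_j}\quad(X\subseteq J).
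\]
These operators commute, they preserve $\poly_m$, and $\overline{D_n^\iota P}=D_n^{-\iota}\overline P$. Whether or not $n_1,\dots,n_k$ are distinct, the product rule reads
\begin{equation}\label{eq: Leibniz}
 D_{n_J}(PQ)=\sum_{X\sqcup Y=J}(D_{n_X}P)(D_{n_Y}Q).
\end{equation}

\subsection{Probabilistic background}

The density $\rho(z)=\pi^{-1}e^{-z\bar z}$ of $g_n$ satisfies $z\rho=-\partial_{\bar z}\rho$ and $\bar z\rho=-\partial_z\rho$. By independence and integration by parts, $\xp[g_n^\iota F]=\xp[D_n^\iota F]$ for every polynomial $F$. With $F=PQ$, this becomes
\begin{equation}\label{eq: IBP}
 \xp\big[(R_n^\iota P)\,Q\big]=\xp\big[P\,D_n^\iota Q\big],
 \qquad\text{where}\quad R_n^\iota P:=g_n^\iota P-D_n^\iota P.
\end{equation}
This is the only property of the Gaussian distribution that the proof uses.

\begin{lemma}[Bernstein inequality]\label{lem: Bernstein}
If $m\geq1$, $P\in\poly_m$, and $X\subseteq J$, then
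\[
 \sum_{n_X}\xp|D_{n_X}P|^2\leq m^{|X|}\,\xp|P|^2.
\]
\end{lemma}

\begin{proof}
Fix a sign $\iota$ and consider the operator
\[
 \mathcal N:=\sum_nR_n^{-\iota}D_n^\iota
 =\sum_n g_n^{-\iota}\frac{\partial}{\partial g_n^{-\iota}}-\sum_nD_n^{-\iota}D_n^\iota
\]
on the finite-dimensional space $\poly_m\subset L^2$. The first sum on the right multiplies each monomial by an integer in $[0,m]$, and the second lowers the degree. Hence $\mathcal N$ is triangular in the monomial basis ordered by degree, and its eigenvalues lie in $[0,m]$. By \eqref{eq: IBP},
\[
 \xp\big[(\mathcal NP)\,\overline Q\big]=\sum_n\xp\big[D_n^\iota P\;\overline{D_n^\iota Q}\big].
\]
Thus $\mathcal N$ is self-adjoint, and $\sum_n\xp|D_n^\iota P|^2=\xp[(\mathcal NP)\overline P]\leq m\,\xp|P|^2$. Since derivatives preserve $\poly_m$, we can apply this bound once for each $j\in X$.
\end{proof}

\section{Laguerre Polynomials}\label{sec: Laguerre}

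We recall the renormalization of \cite[Definition 3.3]{K25}. It is expressed through the generalized Laguerre polynomials
\[
 L_b^\alpha(x)=\sum_{i=0}^b\binom{b+\alpha}{b-i}\frac{(-x)^i}{i!}.
\]

\begin{definition}[Renormalized products]\label{def: Laguerre}
For integers $a\geq b\geq0$, set
\[
 \el_{a,b}(z):=(-1)^b\,b!\,L_b^{a-b}(|z|^2)\,z^{a-b},
 \qquad \el_{b,a}(z):=\overline{\el_{a,b}(z)}.
\]
Given $n_J$, let $a_n$ and $b_n$ count the $j\in J$ for which $(n_j,\iota_j)$ equals $(n,+1)$ and $(n,-1)$, respectively. Then
\[
 \el(g_{n_J}^{\iota_J}):=\prod_n\el_{a_n,b_n}(g_n)\in\poly_k.
\]
\end{definition}

The parameters used in \cite{K25} are $\sigma=a+b$ and $\mu=a-b$. We need just one fact about these polynomials.

\begin{lemma}[Renormalized products act as derivatives]\label{lem: duality}
For every $n_J$ and every polynomial $F$,
\[
 \xp\big[\el(g_{n_J}^{\iota_J})\,F\big]=\xp\big[D_{n_J}F\big].
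\]
\end{lemma}

\begin{proof}
For all $a,b\geq0$, we have
\[
 \el_{a,b}(z)
 =\sum_{r=0}^{\min(a,b)}(-1)^r\,r!\binom ar\binom br z^{a-r}\bar z^{\,b-r}
 =(\bar z-\partial_z)^bz^a.
\]
The first equality is the substitution $r=b-i$ when $a\geq b$, and follows by conjugation when $a<b$. The second is the binomial theorem for the commuting operators $\bar z$ and $\partial_z$. Since $z^a=(z-\partial_{\bar z})^a1$, we obtain
\[
 \el(g_{n_J}^{\iota_J})=\Big(\prod_n(R_n^{-1})^{b_n}(R_n^{+1})^{a_n}\Big)1,
\]
where the superscripts $\pm1$ are signs, as in \eqref{eq: IBP}. Now use \eqref{eq: IBP} to move these $k$ operators onto $F$, one at a time.
\end{proof}

\begin{remark}[Real-valued Gaussians]
For independent standard real Gaussians, put $g_n^{\pm1}=g_n$ and $D_n^{\pm1}=\partial/\partial g_n$. Then \eqref{eq: IBP} and the proof of Lemma~\ref{lem: Bernstein} remain valid. The renormalization now replaces each power $x^a$ by the Hermite polynomial $H_a(x)=(x-\frac{d}{dx})^a1$, so Lemma~\ref{lem: duality} is immediate from \eqref{eq: IBP}. The next section therefore also proves the real-valued version of Theorem~\ref{thm: main}, with the same constants.
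\end{remark}

\section{The Proof of the Abstract Random Tensor Estimate}\label{sec: proof}

We regard $G$ as the random matrix acting by $(Gu)_{n_B}=\sum_{n_A}G_{n_An_B}u_{n_A}$, and we write $\langle x,y\rangle=\sum_ix_i\overline{y_i}$. A random vector $u$ \emph{has degree at most $m$} if all of its entries lie in $\poly_m$. We set $\|u\|_{L^2}^2:=\xp\langle u,u\rangle$.

\begin{lemma}[Polynomial test vectors]\label{lem: test}
If $m\geq1$ and the vectors $u=(u_{n_A})$ and $v=(v_{n_B})$ have degree at most $m$, then
\[
 \big|\xp\langle Gu,v\rangle\big|\leq(4m)^{\frac k2}M\,\|u\|_{L^2}\|v\|_{L^2}.
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem: duality} and the product rule \eqref{eq: Leibniz} give
\begin{align*}
 \xp\langle Gu,v\rangle
 &=\sum_{n_J,n_A,n_B}h_{n_Jn_An_B}\,\xp\big[D_{n_J}(u_{n_A}\overline{v_{n_B}})\big]\\
 &=\sum_{X\sqcup Y=J}\xp\bigg[\sum_{n_J,n_A,n_B}h_{n_Jn_An_B}\,
 (D_{n_X}u_{n_A})(D_{n_Y}\overline{v_{n_B}})\bigg].
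\end{align*}
Apply \eqref{eq: bilinear} inside the expectation, and then the Cauchy--Schwarz inequality. The term indexed by $(X,Y)$ has modulus at most
\[
 M\bigg(\sum_{n_A,n_X}\xp|D_{n_X}u_{n_A}|^2\bigg)^{\frac12}
 \bigg(\sum_{n_B,n_Y}\xp|D_{n_Y}\overline{v_{n_B}}|^2\bigg)^{\frac12}.
\]
By Lemma~\ref{lem: Bernstein} and $|X|+|Y|=k$, this is at most $m^{k/2}M\|u\|_{L^2}\|v\|_{L^2}$. There are $2^k$ terms.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: main}]
Let $q\geq1$ be an integer and put $K:=(4kq)^{k/2}M$. Multiplication by $G$ or $G^*$ raises the degree by at most $k$. Hence Lemma~\ref{lem: test} with $m=kq$, applied to the pairs $(u,Gu)$ and $(G^*v,v)$, shows that
\[
 \|Gu\|_{L^2}\leq K\|u\|_{L^2}
 \qquad\text{and}\qquad
 \|G^*v\|_{L^2}\leq K\|v\|_{L^2}
\]
whenever $u$ and $v$ have degree at most $k(q-1)$.

Start from one of the $|\Lambda|^{|A|}$ standard basis vectors $w_0$ of $\ell^2(\Lambda^A)$, and define $w_1=Gw_0$, $w_2=G^*w_1$, $w_3=Gw_2$, and so on. The vector $w_i$ has degree at most $ki$, so
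\[
 \xp\big\langle(G^*G)^qw_0,w_0\big\rangle=\|w_q\|_{L^2}^2\leq K^{2q}.
\]
Summing over $w_0$, we obtain
\[
 \xp\big[\|G\|_{n_A\to n_B}^{2q}\big]\leq\xp\big[\Tr(G^*G)^q\big]\leq|\Lambda|^{|A|}K^{2q}.
\]

Finally, let $t:=p+|A|\log|\Lambda|\geq1$ and choose $q:=\lceil t/2\rceil$. Then $p\leq2q$, $|\Lambda|^{|A|}\leq e^{2q}$, and $q\leq t$. By H\"older's inequality,
\[
 \xp\big[\|G\|_{n_A\to n_B}^p\big]^{\frac1p}\leq eK\leq e\,(4kt)^{\frac k2}M,
\]
which is \eqref{eq: additive}. Since $N\geq2$, we have $|\Lambda|\leq(2N+1)^d\leq N^{3d}$ and $2\log N\geq1$. Therefore $t\leq(2+3d|A|)\,p\log N$, and \eqref{eq: main} follows.
\end{proof}

We close with two comments on the statement. Neither is needed for the proof.

\begin{remark}[Dependence on $p$ and $N$]
The growth in \eqref{eq: additive} cannot be improved in general. Take $|A|=|B|=1$ and all signs equal to $+1$. Let $h=1$ when all of its arguments equal the same point of $\Lambda$, and $h=0$ otherwise. Then $M=1$, and $G$ is diagonal with entries $g_n^k$. For $t=p+\log|\Lambda|$, the event $\max_n|g_n|^2>t$ has probability $1-(1-e^{-t})^{|\Lambda|}\geq e^{-p}/2$. The left side of \eqref{eq: additive} is thus at least $t^{k/2}/(2e)$.
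\end{remark}

\begin{remark}[Independence]\label{rem: independence}
The Gaussians are called pairwise independent in the statement of \cite[Theorem 1.3]{K25}, while Definition 3.1 and the proofs in that paper take them to be independent. The two conditions agree for a jointly Gaussian family. Pairwise independence alone would not suffice, as the following example shows.

Let $N=2^r$, and let $\varepsilon_1,\dots,\varepsilon_{N-1}$ be the products over the nonempty subsets of $r$ independent uniform signs. Independently of these, take independent standard complex Gaussians $\gamma_n$, each conditioned to have positive real part. The variables $g_n=\varepsilon_n\gamma_n$ are pairwise independent standard complex Gaussians. All $\varepsilon_n$ equal $1$ with probability $1/N$, so $G=\sum_{n=1}^{N-1}g_n$ satisfies $\xp[|G|^4]^{1/4}\gtrsim N^{3/4}$. Here $k=d=1$, $A=B=\emptyset$, and $M\leq N^{1/2}$, so \eqref{eq: main} fails for large $N$.
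\end{remark}

\begin{thebibliography}{99}

\bibitem{BKNPW26}
A.~S. Bandeira, D.~Kunisky, P.~Nizi\'c-Nikolac, L.~Pesenti, and R.~Wang,
\emph{Matrix concentration and equivalent operators on Fock spaces},
arXiv:2610.01982 (2026).

\bibitem{BLNvH25}
A.~S. Bandeira, K.~Lucca, P.~Nizi\'c-Nikolac, and R.~van Handel,
\emph{Matrix chaos inequalities and chaos of combinatorial type},
Proceedings of the 57th Annual ACM Symposium on Theory of Computing, 2025.

\bibitem{Bo99}
M.~Bo\.zejko,
\emph{Ultracontractivity and strong Sobolev inequality for $q$-Ornstein--Uhlenbeck semigroup $(-1<q<1)$},
Infin. Dimens. Anal. Quantum Probab. Relat. Top. \textbf{2} (1999), 203--220.

\bibitem{B24}
B.~Bringmann,
\emph{Invariant Gibbs measures for the three-dimensional wave equation with a Hartree nonlinearity II: dynamics},
J. Eur. Math. Soc. \textbf{26} (2024), 1933--2089.

\bibitem{DNY22}
Y.~Deng, A.~R. Nahmod, and H.~Yue,
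\emph{Random tensors, propagation of randomness, and nonlinear dispersive equations},
Invent. Math. \textbf{228} (2022), 539--686.

\bibitem{HP93}
U.~Haagerup and G.~Pisier,
\emph{Bounded linear operators between $C^*$-algebras},
Duke Math. J. \textbf{71} (1993), 889--925.

\bibitem{I52}
K.~It\^o,
\emph{Complex multiple Wiener integral},
Japan. J. Math. \textbf{22} (1952), 63--86.

\bibitem{J97}
S.~Janson,
\emph{Gaussian Hilbert spaces},
Cambridge Tracts in Mathematics, vol.~129, Cambridge University Press, 1997.

\bibitem{K25}
C.~Kaneshiro,
\emph{A new proof of the abstract random tensor estimate by Deng, Nahmod, and Yue},
arXiv:2512.02250 (2025).

\bibitem{LPP91}
F.~Lust-Piquard and G.~Pisier,
\emph{Non commutative Khintchine and Paley inequalities},
Ark. Mat. \textbf{29} (1991), 241--260.

\bibitem{N04}
A.~Nou,
\emph{Non injectivity of the $q$-deformed von Neumann algebra},
Math. Ann. \textbf{330} (2004), 17--38.

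\bibitem{OWZ22}
T.~Oh, Y.~Wang, and Y.~Zine,
\emph{Three-dimensional stochastic cubic nonlinear wave equation with almost space-time white noise},
Stoch. Partial Differ. Equ. Anal. Comput. \textbf{10} (2022), 898--963.

\bibitem{vH17}
R.~van Handel,
\emph{Structured random matrices},
Convexity and Concentration, IMA Vol. Math. Appl., vol.~161, Springer, 2017, pp.~107--156.

\bibitem{Z26}
G.~Zhao,
\emph{Random tensor estimates and deterministic diagonal resolutions for mixed paracontrolled operators},
arXiv:2606.16662 (2026).

\end{thebibliography}

\end{document}
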